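\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Short Proof of Finite Length\\ in Nonconvex Wiretap Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salek and Hayashi proved that, for strictly positive channels, their
multiplicative iteration for the wiretap secrecy rate has finite length
in square-root coordinates and therefore converges. We give a simpler
proof of this theorem. The length estimate takes place in the open
simplex and needs no \L{}ojasiewicz inequality, no regularity at the
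boundary, and no study of accumulation points. An elementary bound on
the score lets us compare the iterates with a single curve whose
coordinates are piecewise monotone. The same argument removes the
positivity assumption, bounds the length by a constant depending only
on the alphabet sizes, and applies to noncommuting quantum outputs.
\end{abstract}

\section{Introduction}

\subsection{Formulation of the convergence problem}
Consider a wiretap channel with finite alphabets, main channel $W_Y$,
and eavesdropper channel $W_Z$. Its secrecy capacity is the maximum of
$I(U;Y)-I(U;Z)$ over joint laws of an auxiliary variable $U$ and the
input $X$~\cite{CK}. This function is in general not concave.
Salek and Hayashi~\cite{SH} introduced a multiplicative update of the
joint law that never lowers the rate. Their descent inequality shows
that the step lengths
\[
 d_t=\bigl\|\sqrt{p^{(t+1)}}-\sqrt{p^{(t)}}\bigr\|_2
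\]
of the iterates $p^{(t)}$ are square summable, which is not enough for
convergence. Their main convergence theorem~\cite[Theorem~2.4]{SH}
states that $\sum_td_t<\infty$ when all transition probabilities are
positive, and gives first-order conditions at the limit. The limit may
lie on the boundary of the simplex, where the objective need not be
differentiable.

\subsection{Related work and contribution}
The proof in~\cite{SH} passes to a sphere, establishes regularity of
the objective there, and applies the subanalytic gradient inequality
of Bolte, Daniilidis, and Lewis~\cite{BDL}. Convergence of more general
Bregman iterations was obtained by Chen and So~\cite{ChenSo} and by
Chen, Fan, and So~\cite{CFS} through a scaled Kurdyka--\L{}ojasiewicz
property. Their results on Bregman gradient steps assume that the
linearized function is continuously differentiable up to the boundary,
so they do not cover the wiretap objective as stated.

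We use an older idea. A \emph{talweg} is a curve that meets each level
set of a function where the gradient is nearly smallest. Such curves
underlie Kurdyka's gradient inequality~\cite{Kurdyka}. D'Acunto and
Kurdyka~\cite{DK} used them to obtain uniform bounds on the lengths of
gradient trajectories, and Bolte, Daniilidis, Ley, and
Mazet~\cite{BDLM} related them to discrete gradient methods. Uniform
length estimates for the Euclidean gradient method were also given by
Josz~\cite{Josz}.

In this paper we take the talweg of the step length itself and compare
the iterates with it directly. What makes this possible near the
boundary is that one update cannot reduce a probability $p_i$ below
$p_i^2/N$, where $N$ is the number of coordinates, whatever the
channels are. We obtain every conclusion of~\cite[Theorem~2.4]{SH}.
We also obtain convergence for channels with zeros and for
classical--quantum channels, for which~\cite{SH} proves convergence of
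the values and stationarity of accumulation points on their support
faces.

\subsection{Scope and conventions}
No result of~\cite{SH} is assumed. We include their short proof of
descent. Apart from standard entropy inequalities, we quote only two
textbook facts about definable functions, stated in
Section~\ref{subsec:definable}. For the theorem of~\cite{SH} they are
needed only for globally subanalytic functions, the class already used
in that paper. The extensions use Wilkie's theorem~\cite{Wilkie}.

Logarithms are natural, $D$ denotes relative entropy, and roots of
vectors are taken coordinatewise. Constant functions count as
monotone.

\section{The multiplicative iteration and its length}

Fix an allowed support $\cS\subseteq\mathcal U\times\mathcal X$ and put
$N=|\cS|$. Let $\Delta$ be the simplex of laws on $\cS$, and let
$\Delta^\circ$ consist of those positive on all of $\cS$. We abbreviate
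$(u,x)\in\cS$ to $i$. For $A\in\{Y,Z\}$, the output laws are
\[
 p_{UA}(u,a)=\sum_xp(u,x)W_A(a|x),\qquad p_A(a)=\sum_up_{UA}(u,a).
\]

\subsection{The objective, the score, and the update}
The function to be minimized is
\begin{equation}
 F(p)=I(U;Z)-I(U;Y)=H(U|Y)-H(U|Z),
 \label{eq:F}
\end{equation}
which is continuous on $\Delta$. Its score is
\begin{equation}
 \Omega[p]=\Lambda_Z[p]-\Lambda_Y[p],\qquad
 \Lambda_A[p](u,x)=\sum_{a:\,W_A(a|x)>0}W_A(a|x)
   \log\frac{p_{UA}(u,a)}{p_A(a)}.
 \label{eq:score}
\end{equation}
In~\cite{SH} the ratio inside the logarithm is further divided by
$p_U(u)$. This factor cancels between the two receivers, so the scores
agree. Since $-H(U|A)=\sum p_{UA}\log p_{UA}-\sum p_A\log p_A$,
summation and differentiation give
\begin{equation}
 F(p)=\langle p,\Omega[p]\rangle,\qquad \nabla F(p)=\Omega[p]
 \qquad(p\in\Delta^\circ).
 \label{eq:gradient}
\end{equation}

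The update $q=\cF[p]\in\Delta^\circ$ of $p\in\Delta^\circ$ is defined by
\begin{equation}
 \log\frac{p_i}{q_i}=\Omega[p](i)-\lambda(p),\qquad
 \lambda(p)=-\log\sum_jp_je^{-\Omega[p](j)}.
 \label{eq:update}
\end{equation}
The iteration is $p^{(t+1)}=\cF[p^{(t)}]$. We write
$d(p)=\|\sqrt{\cF[p]}-\sqrt p\,\|_2$, so that $d_t=d(p^{(t)})\le2$.

\subsection{Two estimates for a single step}

\begin{proposition}[Descent, after Salek and Hayashi]
\label{prop:descent}
For $p\in\Delta^\circ$ and $q=\cF[p]$,
\begin{equation}
 F(q)\le\lambda(p)=F(p)-D(p\|q)\le F(p)-d(p)^2.
 \label{eq:descent}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:score} and data processing,
\begin{equation}
 \langle q,\Lambda_A[q]-\Lambda_A[p]\rangle
 =D(q_{UA}\|p_{UA})-D(q_A\|p_A)\in[0,D(q\|p)].
 \label{eq:dp}
\end{equation}
Hence $F(q)\le\langle q,\Omega[p]\rangle+D(q\|p)$. The mean of
\eqref{eq:update} under $q$ shows that the right side is $\lambda(p)$,
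and its mean under $p$ gives the equality in \eqref{eq:descent}.
Finally, $-\log z\ge1-z$ with $z=\sqrt{q_i/p_i}$ gives
$D(p\|q)\ge2-2\sum_i\sqrt{p_iq_i}=d(p)^2$.
\end{proof}

\begin{proposition}[The step length bounds the slope]
\label{prop:slope}
Every $C^1$ curve $\gamma$ in $\Delta^\circ$ satisfies
\begin{equation}
 |(F\circ\gamma)'|\le d(\gamma)\,w,\qquad
 w:=8N^{1/4}\sum_i\bigl|(\gamma_i^{1/4})'\bigr|.
 \label{eq:slope}
\end{equation}
\end{proposition}

\begin{proof}
Let $p\in\Delta^\circ$, $q=\cF[p]$, and $i=(u,x)$. From
$p_iW_A(a|x)\le p_{UA}(u,a)\le p_A(a)$ and
$D(W_A(\cdot|x)\|p_A)\ge0$ we get
\begin{equation}
 \log p_i\le\Lambda_A[p](i)\le0.
 \label{eq:posterior}
\end{equation}
Thus $p_i^2\le p_ie^{-\Omega[p](i)}\le1$ for every $i$, and normalizing
gives $q_i\ge p_i^2/N$. The inequality $|z|\le|\sinh z|$ at
$z=\frac14\log(p_i/q_i)$ now yields
\[
 |\Omega[p](i)-\lambda(p)|=\Bigl|\log\frac{p_i}{q_i}\Bigr|
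 \le\frac{2|\sqrt{p_i}-\sqrt{q_i}|}{(p_iq_i)^{1/4}}
 \le2N^{1/4}p_i^{-3/4}d(p).
\]
As $\sum_i\gamma_i'=0$, we have
$(F\circ\gamma)'=\sum_i\gamma_i'\,(\Omega[\gamma](i)-\lambda(\gamma))$,
and \eqref{eq:slope} follows.
\end{proof}

\subsection{Two facts about definable functions}
\label{subsec:definable}
A set or map is \emph{definable in $\R_{\rm an}$}, or globally
subanalytic, if it is described by a finite formula built from real
constants, arithmetic, inequalities, logical connectives, quantifiers
over $\R$, and restrictions of analytic functions to compact boxes.
Allowing $\exp:\R\to\R$ in place of these restrictions defines
$\R_{\exp}$. Both structures are o-minimal~\cite{vdD86,Wilkie}: their
definable subsets of $\R$ are finite unions of points and intervals.
In either structure the following hold; see
\cite[Chapters~3, 6, and~7]{vdD98} or \cite[Section~4]{vdDM}.

\begin{description}
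\item[Choice.] If $E\subseteq\R^m\times\R^n$ is definable, there is a
definable map $g$ on the projection of $E$ to $\R^m$ such that
$(y,g(y))\in E$ for every $y$ in that projection.
\item[Monotonicity.] Let $g(c,h)\in\R^n$ be a definable map, where for
each parameter vector $c$ the variable $h$ ranges over an interval.
There is an integer $k$ such that, for every $c$, deleting at most $k$
points from this interval leaves open intervals on which every
coordinate of $g(c,\cdot)$ is $C^1$ and monotone.
\end{description}

The independence of $k$ from $c$ is the usual uniform finiteness.
The points near which some coordinate is not $C^1$ with a derivative
of constant sign ($+$, $-$, or $0$) form a definable family of finite
sets, and such a family has bounded cardinalities.

\subsection{Convergence of the entire sequence}

\begin{theorem}[Finite length and first-order conditions]
\label{thm:main}
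For any finite channel pair and any $p^{(0)}\in\Delta^\circ$,
\begin{equation}
 \sum_{t=0}^\infty\bigl\|\sqrt{p^{(t+1)}}-\sqrt{p^{(t)}}\bigr\|_2\le L,
 \label{eq:length}
\end{equation}
where $L<\infty$ depends only on the alphabet sizes. The iterates
converge to a law $p^*\in\Delta$, the values $F(p^{(t)})$ decrease to
$F(p^*)$, and
\begin{equation}
 \Omega[p^*](u,x)=F(p^*)\qquad\text{if }p^*(u,x)>0.
 \label{eq:face}
\end{equation}
If both channels are strictly positive, then also
\begin{equation}
 \Omega[p^*](u,x)\ge F(p^*)\qquad
 \text{if }(u,x)\in\cS\text{ and }p_U^*(u)>0.
 \label{eq:kkt}
\end{equation}
If moreover $p_U^*(u)>0$ for every row $u$ that meets $\cS$, then $p^*$
is a Karush--Kuhn--Tucker point of $F$ on $\Delta$.
\end{theorem}

\begin{proof}
\emph{The curve.}
Let $I$ be the interval $F(\Delta^\circ)$ and let $\varepsilon>0$.
For each $h\in I$, choose $\gamma(h)\in\Delta^\circ$ with
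\begin{equation}
 F(\gamma(h))=h,\qquad
 d(\gamma(h))\le d(p)+\varepsilon
 \quad\text{for all }p\in\Delta^\circ\text{ with }F(p)=h.
 \label{eq:talweg}
\end{equation}
By \eqref{eq:score}--\eqref{eq:update}, these conditions are definable
in $\R_{\exp}$, with $c=(W_Y,W_Z,\varepsilon)$ as a parameter. We may
therefore choose $\gamma$ definably in $(c,h)$. Then all $\gamma_i$ and
$d\circ\gamma$ are $C^1$ and monotone on each component of
$I\setminus B$, where $|B|\le k$ and $k$ is independent of $c$.
Each $\gamma_i^{1/4}$ varies by at most $1$ on each component.
Together with Proposition~\ref{prop:slope}, this gives
\begin{equation}
 \int_Iw\,\mathrm dh\le M:=8N^{5/4}(k+1),\qquad
 1\le d(\gamma(h))\,w(h)\quad(h\in I\setminus B).
 \label{eq:weight}
\end{equation}

\emph{The length.}
Put $J_t=[F(p^{(t+1)}),F(p^{(t)})]\subseteq I$ and
$v_t=\int_{J_t}w\,\mathrm dh$. By \eqref{eq:descent}, these intervals
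have disjoint interiors and lengths $|J_t|\ge d_t^2$. Suppose $J_t$
misses $B$. Then $d\circ\gamma$ is monotone on $J_t$, so
\eqref{eq:talweg} at the two endpoints bounds it there by
$d_t+d_{t+1}+\varepsilon$. Integrating the second inequality of
\eqref{eq:weight} over $J_t$ gives
$d_t^2\le(d_t+d_{t+1}+\varepsilon)v_t$. Since $\sqrt{ab}\le a/4+b$,
\begin{equation}
 d_t\le\tfrac14(d_t+d_{t+1}+\varepsilon)+v_t.
 \label{eq:step}
\end{equation}
This also holds when $d_t=0$. At most $2k$ indices remain, because a
point of $B$ lies in at most two intervals $J_t$ of positive length.
For these we use $d_t\le2$. Hence $L_T=\sum_{t<T}d_t$ satisfies
\[
 L_T\le\tfrac14(2L_T+2+T\varepsilon)+M+4k.
\]
Letting $\varepsilon\to0$ gives $L_T\le2M+8k+1$ for every $T$.
Given alphabets admit finitely many supports $\cS$, so
\eqref{eq:length} follows.

\emph{The limit.}
The sequence $\sqrt{p^{(t)}}$ is Cauchy, so $p^{(t)}\to p^*\in\Delta$.
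By \eqref{eq:descent}, $F(p^{(t)})\downarrow F(p^*)$ and
$\lambda(p^{(t)})\to F(p^*)$. Let $i=(u,x)$ be as in \eqref{eq:face},
or as in \eqref{eq:kkt} with positive channels. In both cases
$p^*_{UA}(u,a)>0$ whenever $W_A(a|x)>0$, so $\Omega[\cdot](i)$ is
defined and continuous at $p^*$. Thus \eqref{eq:update} gives
\[
 \log\bigl(p_i^{(t+1)}/p_i^{(t)}\bigr)\longrightarrow
 F(p^*)-\Omega[p^*](i).
\]
This limit is at most zero because $0<p_i^{(t)}\le1$, and it equals
zero if $p_i^*>0$. This proves \eqref{eq:face} and \eqref{eq:kkt}.
If the channels are positive and no allowed row vanishes, $F$ is smooth
near $p^*$ with gradient $\Omega$. The two relations are then the
Karush--Kuhn--Tucker conditions with multiplier $F(p^*)$.
\end{proof}

\subsection{Comparison with the earlier proof}
Wilkie's theorem is not needed to recover \cite[Theorem~2.4]{SH}.
Fix channels with all entries at least $\delta>0$, and write the score
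with the ratios $p_{UA}(u,a)/(p_U(u)p_A(a))$. These lie in
$[\delta,1/\delta]$, so $\Omega$, $F=\langle p,\Omega\rangle$, and $d$
involve $\log$ and $\exp$ only on fixed compact intervals. Condition
\eqref{eq:talweg} is then definable in $\R_{\rm an}$. The proof applies
unchanged with $c=\varepsilon$, and gives a bound $L$ that may depend on
the channels.

The argument in~\cite{SH} first shows that $s\mapsto F(s^2)$ is $C^1$
and subanalytic on the whole sphere, including points where a row
vanishes. It then bounds the spherical gradient, shows that
accumulation points are critical, applies the gradient inequality
of~\cite{BDL} in charts covering them, and telescopes a common
desingularizing function. Here Proposition~\ref{prop:slope} takes the
place of the gradient bound, and the comparison \eqref{eq:step}
replaces the other steps. Choice and monotonicity belong to the basic
theory from which gradient inequalities are themselves
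derived~\cite{Kurdyka}. The identification of the limit follows the
ratio argument of~\cite{SH}, which is now needed only once.

\section{Classical--quantum extension}

Let input $x$ produce finite-dimensional states $\tau_x^B$ and
$\tau_x^E$ at the two receivers. For a receiver $R\in\{B,E\}$, whose
superscript we suppress, put $\tau_u[p]=\sum_xp(u,x)\tau_x$ and
$\tau[p]=\sum_u\tau_u[p]$. With logarithms taken on supports, define
\[
 \Lambda_R[p](u,x)=\Tr\tau_x\bigl(\log\tau_u[p]-\log\tau[p]\bigr).
\]
The quantum iteration of \cite[Section~4]{SH} is \eqref{eq:update} with
$\Omega=\Lambda_E-\Lambda_B$, and its objective is $F=I(U;E)-I(U;B)$.

\begin{theorem}[Finite length for quantum outputs]
For any classical--quantum channel pair and any $p^{(0)}\in\Delta^\circ$,
the bound \eqref{eq:length} holds with $L$ depending only on the
alphabet sizes and output dimensions. The iterates converge to a law
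satisfying \eqref{eq:face}.
\end{theorem}

\begin{proof}
We check the properties of the score that were used above.
The supports of $\tau_u[p]$ and $\tau[p]$ are the same for all positive
$p$, so differentiating
$\sum_u\Tr\tau_u[p]\log\tau_u[p]-\Tr\tau[p]\log\tau[p]$ gives
$\Lambda_R[p]$, and \eqref{eq:gradient} holds. Relation \eqref{eq:dp}
holds with $\bigoplus_u\tau_u[p]$ and $\tau[p]$ in place of $p_{UA}$ and
$p_A$, by quantum data processing~\cite{Lindblad}. The bounds
\eqref{eq:posterior} follow from
$p(u,x)\tau_x\le\tau_u[p]\le\tau[p]$, from $D(\tau_x\|\tau[p])\ge0$, and
from operator monotonicity of $A\mapsto\log(A+\eta\mathbf 1)$ as
$\eta\downarrow0$. Thus Propositions~\ref{prop:descent}
and~\ref{prop:slope} remain valid.

The ordered eigenvalues of a Hermitian matrix are semialgebraic
functions of its entries. Hence $F$, and with it the gradient $\Omega$,
is definable in $\R_{\exp}$ jointly in $p$ and the states. The proof of
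\eqref{eq:length} therefore applies.

It remains to show that $\Omega[\cdot](u,x)$ is continuous at $p^*$
when $p^*(u,x)>0$. Near $p^*$, both $\tau_u[p]$ and $\tau[p]$ dominate
$b\tau_x$ for a fixed $b>0$. If an $n\times n$ matrix $A\ge b\tau_x$
has eigenvalues $\alpha_j$, then
\[
 0\le\Tr\tau_x\log(A+\eta\mathbf 1)-\Tr\tau_x\log A
 \le\sum_{\alpha_j>0}\frac{\alpha_j}{b}
    \log\Bigl(1+\frac{\eta}{\alpha_j}\Bigr)\le\frac{n\eta}{b}.
\]
On such matrices $\Tr\tau_x\log A$ is a uniform limit of continuous
functions, and is therefore continuous.
\end{proof}

\section{Discussion}

Finite length follows from the two one-step inequalities
\eqref{eq:descent} and \eqref{eq:slope} and the piecewise monotonicity
of one curve. The constants in both inequalities are independent of
the channels, which is why the length bound is uniform. The scores
can be unbounded: for $U=X$, a noiseless main channel, and a constant
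eavesdropper, $\Omega[p](i)=\log p_i$. This causes no difficulty,
because the weight $p_i^{-3/4}$ in Proposition~\ref{prop:slope} is
integrable at zero.

We have not estimated the number $k$ of break points, so $L$ is not
explicit. The limit need not be a local minimum, as
\cite[Example~2.5]{SH} shows. It would be useful to know how fast the
best constant $L$ grows with the alphabets.

\end{document}
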